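# BOUNDED REGRET AT ALMOST EVERY PARAMETER IN THE ADAPTIVE CONTROL OF PARTIALLY OBSERVED REPLACEMENT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Key Words:** Certainty equivalence, hidden Markov models, replacement problems, bounded regret.

## Abstract

Fernández-Gaucherand, Arapostathis and Marcus showed that a certainty equivalent policy is self-optimizing for a binary replacement problem with noisy observations. We prove that, with their estimates, its expected regret is bounded in the horizon for Lebesgue almost every failure rate in their parameter interval. The result extends to finite hidden Markov replacement models with one operating action and a smooth vector parameter. It requires that never replacing be strictly suboptimal, that replacements recur often enough, and that the estimates converge at rate $t^{-1/2}$ in all moments. No gap or margin condition is imposed. The parameters at which the total loss exceeds $\lambda$ form, locally, a set of measure $O(1/\lambda)$. For the binary problem with small failure rates this order is optimal, and every policy has unbounded regret on a residual set. With two operating actions, bounded regret can be impossible outside a countable set.

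## I. Introduction

An adaptive policy is self-optimizing if its regret, the expected cost of $n$ steps minus $n$ times the optimal average cost, is $o(n)$. Fernández-Gaucherand, Arapostathis and Marcus [5, Theorem 5.1] established this property for a two-state machine with an unknown failure rate and a noisy sensor. Related results for other partially observed chains, again without rates, appear in [4], [8].

Rates have since been obtained for average reward models under positivity and rank conditions. Up to logarithms, they are $n^{2/3}$ in [18] and $n^{1/2}$ in [13], [14]. A logarithmic bound is given in [9] for a finite set of separated models. In other settings the regret is known to be bounded when near ties between actions are excluded by a positive gap [11], or made rare by a margin condition [7]. For a repeated stopping problem with a continuous threshold, the optimal order is logarithmic [1].

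In this paper we show that the policy of [5], with the estimates proposed there, has *bounded* regret at almost every parameter. We know of no earlier horizon-independent bound for this problem. One cannot prove it by waiting for the estimate to enter a region where the optimal rule is constant, because for small failure rates that rule changes at a dense set of parameters (Lemma 6.1). The proof uses a maximal inequality in the parameter, applied separately to each observation history.

The main result, Theorem 5.1, allows any finite number of states and signals, perfect inspections, and any finite number of unknown parameters. Its principal restrictions are that at most one action may fail to regenerate the filter (or that regeneration is sufficiently frequent), that never replacing is strictly suboptimal, and that replacements recur. The estimates must converge at rate $t^{-1/2}$, which is more than the consistency assumed in [5]. We verify the conditions on the policy for the scheme of [5], and for a general scheme when the first signals of an optimal cycle identify the parameter. The models of [13], [14], [18] need not satisfy these restrictions.

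Section VI shows that, in the binary problem with small failure rates, no policy improves the orders in Theorem 5.1 or removes the exceptional set. It also shows that the restriction on the actions cannot be dropped.

## II. A Partially Observed Replacement Problem

Let $\mathbf X,\mathbf Y,\mathbf U$ be finite sets of states, signals and actions, and let $\Theta\subset\mathbb R^d$ be bounded and open. A pair $e=(u,y)$ is called a *letter*. The system evolves according to the matrices
$$[Q_\theta(u,y)]_{ij}=\mathcal P_\theta\{X_{t+1}=j,\ Y_{t+1}=y\mid X_t=i,\ U_t=u\}.$$
Letters with zero matrix are discarded. Among the actions are $0$ (operate) and $\mathsf r$ (replace). A replacement produces a fixed signal and a new state with law $\nu_\theta$, and we also write $\mathsf r$ for its letter.

The cost function $c(i,u)$ and the initial law are known. The incurred costs are not observed. A policy selects $U_t$ from the past letters and an independent random seed.

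Let $\tau$ be the first replacement time, and let $\Sigma$ be the set of deterministic policies for which $\tau$ is bounded. With a superscript indicating the initial law, put
$$\Gamma_\theta:=\inf_{\Sigma}\ \frac{E_\theta^{\nu_\theta}\sum_{t=0}^{\tau}c(X_t,U_t)}{E_\theta^{\nu_\theta}(\tau+1)} .$$
A letter is *regenerating* if its matrix has rank one for every $\theta$. The posterior after such a letter does not depend on the prior. Replacements, perfect inspections and repairs to a prescribed law all produce regenerating letters. We use three assumptions.

**(A1)** Each entry of each $Q_\theta(e)$ is $C^2$ on $\Theta$, and is either identically zero or everywhere positive.

**(A2)** For each $\theta$ there is an $N$ such that, from every initial state, every policy that avoids $\mathsf r$ has expected $N$-step cost greater than $N\Gamma_\theta$.

**(A3)** Either (a) every non-regenerating letter has action $0$, or (b) for each $\theta$, the sum of $Q_\theta(e)$ over all non-regenerating letters has all row sums less than $1$.

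**Example 2.1.** In the binary problem of [5], the machine is good ($0$) or failed ($1$). Under operation a good machine fails with probability $\theta$, a failed one stays failed, and the signal equals the new state with probability $q\in(\frac12,1)$. Operation costs $CX_t$. Replacement costs $R>C>0$ and installs a good machine. Let $L:=q/(1-q)$ and $\theta_c:=\min\{1,C/(R-C)\}$. For $0<\theta<\theta_c$,
$$\frac{R\theta}{1+\theta}\le\Gamma_\theta<C. \tag{2.1}$$
Indeed, replacing at time $n$ gives $E\sum_{t\le n}(c-C)\to R-C-C/\theta<0$. Also, $g:=R\theta/(1+\theta)\le C$ and $E\sum_{t<\tau}(1-X_t)\le1/\theta$, so $gE(\tau+1)\le R+CE\sum_{t<\tau}X_t$. Operating for $N$ steps costs at least $NC-C/\theta$. Hence (A1)–(A3) hold on $(0,\theta_c)$.

The analysis is local in $\theta$. The function $\Gamma$ is upper semicontinuous, being an infimum of continuous functions. So each parameter is the center of a closed ball $B'\subset\Theta$ on which the cost in (A2) is at least $N(\Gamma_\theta+\eta)$, for fixed $N$ and $\eta>0$. Let $B$ be the concentric ball of half the radius. The letters $K$ and $\kappa$ denote large and small positive constants that are uniform on these balls and may change from line to line. Lebesgue measure is written $|\cdot|$.

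### A. Information States

Let $p_t$ be the conditional law of $X_t$ given the past letters. For a word $w=e_0\cdots e_n$, write $|w|=n+1$ and $Q_\theta(w)=Q_\theta(e_0)\cdots Q_\theta(e_n)$. Let $\mathcal W$ be the set of words with $Q_\theta(w)\ne0$ in which the first letter, and no other, is regenerating. For $w\in\mathcal W$ define
$$p_\theta(w):=\frac{\mathbf 1^{\!\top}Q_\theta(w)}{\mathbf 1^{\!\top}Q_\theta(w)\mathbf 1},\qquad P_\theta(w):=\frac{\mathbf 1^{\!\top}Q_\theta(w)\mathbf 1}{\mathbf 1^{\!\top}Q_\theta(e_0)\mathbf 1}.$$
Once a regenerating letter has occurred, let $W_t\in\mathcal W$ be the part of the history that starts at the most recent one. Under every policy,
$$p_t=p_\theta(W_t),\qquad \mathcal P_\theta\{W_t=w\}\le P_\theta(w). \tag{2.2}$$

Let $f$ be a nonnegative linear combination of products of at most $n$ matrix entries, or a quotient of two such functions. By (A1), on $B'$,
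$$|\nabla f|\le Knf,\qquad \|\nabla^2f\|\le Kn^2f,\qquad f(\theta')\le e^{Kn|\theta'-\theta|}f(\theta). \tag{2.3}$$

## III. The Structure of the Optimality Equation

Define
$$h_\theta(p):=\inf_{\Sigma}E^p_\theta\sum_{t=0}^{\tau}\big(c(X_t,U_t)-\Gamma_\theta\big),$$
$$F_\theta(p,u):=\sum_ip(i)c(i,u)-\Gamma_\theta+E_\theta^p\big[h_\theta(p_1)\mid U_0=u\big].$$
Let $\Phi_\theta(p,u):=F_\theta(p,u)-h_\theta(p)$ be Mandl's discrepancy function [10]. Call the action $U_t$ *tolerable* if $U_t\neq\mathsf r$ and $\Phi_\theta(p_t,U_t)\le\eta/2$.

Optimality equations for models with resets are well studied [6]. We need the following uniform version. It and the next lemma are proved in the Appendix.

**Lemma 3.1.** *Assume (A1) and (A2), and let $\theta\in B'$.*

*(i) We have $|h_\theta|\le K$, $h_\theta(\nu_\theta)=0$ and $h_\theta(p)=\min_uF_\theta(p,u)$.*

*(ii) There is a $\gamma<1$ such that, under any policy and given any history, the next $n$ actions are all tolerable with probability at most $K\gamma^n$.*

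*(iii) The pair $(\Gamma_\theta,h_\theta)$ is the only bounded solution of the optimality equation in (i) that vanishes at $\nu_\theta$.*

For a bounded stopping time $\sigma$, telescoping gives
$$E_\theta\sum_{t<\sigma}\big(c(X_t,U_t)-\Gamma_\theta\big)=E_\theta\sum_{t<\sigma}\Phi_\theta(p_t,U_t)+h_\theta(p_0)-E_\theta h_\theta(p_\sigma). \tag{3.1}$$
Thus $\Gamma_\theta$ is the optimal average cost. The *regret* and the *loss* of a policy are
$$\mathcal R_n(\theta):=E_\theta\sum_{t<n}c(X_t,U_t)-n\Gamma_\theta,\qquad \mathcal L_n(\theta):=E_\theta\sum_{t<n}\Phi_\theta(p_t,U_t).$$
By (3.1), $|\mathcal R_n-\mathcal L_n|\le K$. So the regret is bounded exactly when the *total loss* $\mathcal L:=\lim_n\mathcal L_n$ is finite.

For $w\in\mathcal W$, write $F_{w,u}(\theta):=F_\theta(p_\theta(w),u)$ and $\Phi_{w,u}(\theta):=\Phi_\theta(p_\theta(w),u)$. The next lemma is a semiconcavity estimate of the kind familiar in optimal control [2].

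**Lemma 3.2.** *Assume (A1) and (A2). On $B'$, the function $\Gamma$ is Lipschitz, and $F_{w,u}$ and $\Phi_{w,u}$ are $K|w|$-Lipschitz. There are constants $K_1,K_2$, independent of $w$ and $u$, such that $\Gamma_\theta-K_2|\theta|^2$ and*
$$f_{w,u}(\theta):=F_{w,u}(\theta)+K_1\Gamma_\theta-K_2|w|^2|\theta|^2$$
*are concave on $B'$.*

## IV. The Adaptive Replacement Problem

### A. Adaptive Policy

Let $\ell_t:=t-\max\{s<t:U_s=\mathsf r\}$ be the age of the current cycle, with $\ell_t=\infty$ before the first replacement. We consider policies, together with estimates $\hat\theta_t$ computed from the history, that satisfy the following conditions. The bounds are required to be uniform for $\theta$ in compact subsets of $\Theta$.

**(C1)** If $\ell_t\le t^{1/4}$ and $\hat\theta_t\in\Theta$, then $\Phi_{W_t,U_t}(\hat\theta_t)=0$.

**(C2)** $\sum_t\mathcal P_\theta\{\ell_t>t/2\}\le K$.

**(C3)** For each $k\in\mathbb N$ there is a $K_{(k)}$ with $E_\theta|\hat\theta_t-\theta|^{2k}\le K_{(k)}t^{-k}$ for all $t\ge1$.

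Condition (C1) is certainty equivalence, with ties broken arbitrarily. It leaves the policy free in very long cycles, so (C2) can always be enforced by a cap on the age.

### B. Parameter Estimation

We first treat the policy $\pi^a$ of [5], for Example 2.1 with $q$ known. Fix a small $\delta>0$, and let $\delta'=\min\{1,C/(R-C)-\delta\}$. The first signal $\overline Y_j$ of the $j$th cycle gives $Z_j:=(\overline Y_j-1+q)/(2q-1)$. These variables are i.i.d. with mean $\theta$.

Two estimates are proposed in [5]. One is the sample mean of the $Z_j$, which we clip to $[\delta,\delta']$. The other is the recursion [5, (4.6)], which simplifies to
$$\bar\theta_j=\Pi\Big(\bar\theta_{j-1}+\frac{Z_j-\bar\theta_{j-1}}{j+j_0}\Big) \tag{4.1}$$
for a constant $j_0\ge0$. We take $\Pi$ to be the nearest-point projection onto $[\delta,\delta']$. The policy $\pi^a$ updates the estimate at the first signal of each cycle, runs the filter with it, and applies the corresponding optimal threshold.

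**Theorem 4.1.** *With either estimate, $\pi^a$ satisfies (C1)–(C3) on $\Theta=(\delta,\delta')$.*

For the general model we use an identifiability condition.

**(I)** There is an $m\ge1$ such that, for every $\theta$, the only minimizing action in the first $m$ steps after a replacement is $0$. The law $\mu(\theta)$ of the resulting $m$ signals satisfies $|\theta'-\theta|\le K|\mu(\theta')-\mu(\theta)|$ for all $\theta'\in\Theta$, locally uniformly in $\theta$.

Let $\hat\mu_j$ be the empirical law of the first $j$ such blocks of signals. After $j\geq1$ blocks, let the estimate be a point of $\Theta$ that minimizes $|\mu(\cdot)-\hat\mu_j|$ to within $1/j$. The initial estimate is any point of $\Theta$. Let $\pi^c$ replace at time $0$ and whenever $\ell_t>m+t^{1/4}$, and otherwise take a minimizing action for the current estimate.

**Theorem 4.2.** *Under (A1), (A2) and (I), the policy $\pi^c$ satisfies (C1)–(C3).*

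Both theorems are proved in the Appendix.

**Example 4.1.** Suppose that $\theta$ and $q$ are both unknown in Example 2.1, and range over
$$\big\{\,0<\theta<\theta_c,\quad \tfrac12<q<1,\quad C(1+\theta)q<R(1-q)\,\big\}.$$
Let $\rho$ be the conditional probability of failure. Since $h_\theta\le R-\Gamma_\theta$, we have $F_\theta(\rho,0)-F_\theta(\rho,\mathsf r)\le C\rho-\Gamma_\theta$. In the first two steps of a cycle $\rho\le L\theta$, so this difference is negative by (2.1). The first two signals satisfy
$$EY_2-EY_1=(2q-1)\theta(1-\theta),\qquad \operatorname{Cov}(Y_1,Y_2)=(2q-1)^2\theta(1-\theta)^2 .$$
These equations determine $(\theta,q)$ smoothly, so (I) holds with $m=2$.

## V. Bounded Regret of the Adaptive Policy

Three lemmas are needed. The first says that an action which is optimal for a nearby parameter has a quadratically small discrepancy, with a coefficient in weak $L^1$. Its proof is a standard maximal function argument behind quantitative forms of Alexandrov's theorem.

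**Lemma 5.1.** *Assume (A1) and (A2). For each $w\in\mathcal W$ there is a Borel function $M_w:B'\to[0,\infty]$ with $|\{M_w>\lambda\}|\le K|w|^2/\lambda$ for all $\lambda>0$, such that for $\theta,\theta'\in B'$ and $u\in\mathbf U$,*
$$\Phi_{w,u}(\theta')=0\quad\Longrightarrow\quad\Phi_{w,u}(\theta)\le M_w(\theta)\,|\theta'-\theta|^2 .$$

PROOF: The functions $f_u:=f_{w,u}$ are concave and $\Lambda$-Lipschitz on $B'$, with $\Lambda=K|w|^2$. Extend them to $\mathbb R^d$ by $\sup_{x\in B'}\{f_u(x)-\Lambda|\cdot-x|\}$, which preserves both properties. Put $f=\min_uf_u$, so that $\Phi_{w,u}=f_u-f$ on $B'$.

Let $\xi$ be a supergradient of $f$ at $\theta$, and set $\phi(x):=f(\theta)+\xi\cdot(x-\theta)-f(x)$. This function is convex and nonnegative. Write $\theta'=\theta+z$ and suppose that $f_u(\theta')=f(\theta')$. By concavity,
$$f_u(\theta)\le2f_u(\theta+z)-f_u(\theta+2z)\le2f(\theta+z)-f(\theta+2z).$$
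Therefore
$$\Phi_{w,u}(\theta)\le\phi(\theta+2z)-2\phi(\theta+z)\le\phi(\theta+2z).$$

Let $\omega$ be the nonnegative measure $-\Delta f$, restricted to the $4\operatorname{diam}(B')$-neighborhood of $B'$. Integration against a cutoff function shows that its mass is at most $K\Lambda$. Let $\omega^*(\theta):=\sup_r\omega(B_r(\theta))/|B_r|$. The Hardy–Littlewood inequality [16, Ch. I] gives $|\{\omega^*>\lambda\}|\le K\Lambda/\lambda$.

By Green's formula, the mean of $\phi$ over the sphere of radius $r\le4|z|$ about $\theta$ equals
$$\int_0^r\frac{\omega(B_s(\theta))}{\operatorname{area}(\partial B_s)}\,ds\le\frac{r^2}{2d}\,\omega^*(\theta).$$
By convexity, $\phi(\theta+2z)$ is at most the mean of $\phi$ over $B_{2|z|}(\theta+2z)$. Since $\phi\geq0$, that is at most $2^d$ times its mean over $B_{4|z|}(\theta)$. Thus $M_w:=2^{d+3}\omega^*$ has the required properties. □

Call $w\in\mathcal W$ *viable at $\theta$* if $\Phi_{w',u}(\theta)\le\eta/4$ whenever $w'$ is nonempty and $w'(u,y)$ is a prefix of $w$. Put
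$$a_w:=\sup\{P_\theta(w):\theta\in B,\ w\text{ viable at }\theta\},\qquad\sup\emptyset:=0 .$$
The next lemma bounds a sum of maximized likelihoods, as in universal coding [15]. It is the only place where (A3) is used.

**Lemma 5.2.** *Under (A1)–(A3), $\sum_w|w|^2a_w^{\,s}<\infty$ for all $s\le1$ close enough to $1$.*

PROOF: Take an $\varepsilon/n$-net of $B$ with at most $Kn^d$ points, where $\varepsilon$ is small and fixed. Let $|w|=n$, let $w$ be viable at $\theta$, and let $\theta'$ be a nearest net point. By Lemma 3.2, the viability inequalities hold at $\theta'$ with $\eta/2$ in place of $\eta/4$. By (2.3), $P_\theta(w)\le KP_{\theta'}(w)$.

Fix $\theta'$ and the first letter $e_0$, and sum $P_{\theta'}(w)$ over these words. Under (A3)(a), the sum is at most the probability that the policy "always operate", started from $p_{\theta'}(e_0)$, takes $n-1$ tolerable actions. This is at most $K\gamma^n$ by Lemma 3.1(ii). Under (A3)(b) the same bound holds directly, after increasing $\gamma<1$.

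Hence $\sum_{|w|=n}a_w\le Kn^d\gamma^n$. By Hölder's inequality,
$$\sum_{|w|=n}a_w^s\le(\#\mathbf U\,\#\mathbf Y)^{n(1-s)}(Kn^d\gamma^n)^s,$$
which decays geometrically when $s$ is close to $1$. □

The third lemma is due to Stein and Weiss [17]. We include the short proof.

**Lemma 5.3.** *Let $M_j\ge0$ satisfy $|\{M_j>\lambda\}|\le1/\lambda$ for all $\lambda>0$. Let $b_j>0$ satisfy $\sum b_j^s<\infty$ for some $s\in(0,1)$. Then $|\{\sum b_jM_j>\lambda\}|\le K/\lambda$.*

PROOF: Normalize so that $\sum b_j=1$. Outside a set of measure $1/\lambda$, we have $M_j\le\lambda/b_j$ for all $j$. The terms with $M_j\le\lambda/2$ contribute at most $\lambda/2$. The integral of $M_j$ over $\{\lambda/2<M_j\le\lambda/b_j\}$ is at most $1+\log(2/b_j)$. Since $\sum b_j\log(1/b_j)<\infty$, Markov's inequality finishes the proof. □

We can now state the main result.

**Theorem 5.1.** *Assume (A1)–(A3), and let the policy satisfy (C1)–(C3). For each compact $\Theta_0\subset\Theta$ there is a constant $K$ with the following properties.*

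*(i) For every $\lambda>0$,*
$$\big|\{\theta\in\Theta_0:\mathcal L(\theta)>\lambda\}\big|\le K/\lambda .$$
*In particular, for Lebesgue almost every $\theta\in\Theta$,*
$$\sup_n|\mathcal R_n(\theta)|<\infty\qquad\text{and}\qquad\sum_{t=0}^\infty\Phi_\theta(p_t,U_t)<\infty\quad\mathcal P_\theta\text{-a.s.}$$

*(ii) For every $n\ge2$, $\ \sup_{\Theta_0}\mathcal L_n\le K\sqrt n$ and $\int_{\Theta_0}\mathcal L_n\,d\theta\le K\log n$.*

PROOF: It is enough to take $\Theta_0=B$. Let $\theta\in B$, and define
$$n_t:=\lfloor(t/2)^{1/4}\rfloor,\qquad \mathcal G_t:=\Big\{\max_{t/2\le s\le t}|\hat\theta_s-\theta|\le t^{-1/3}\Big\},\qquad\mathcal H_t:=\mathcal G_t\cap\{\ell_t\le n_t\}.$$
By (C3), $\sum_t\mathcal P_\theta(\mathcal G_t^c)\le K$. Let $t\ge t_0$, where $t_0$ is large and independent of $\theta$. On $\mathcal G_t$ the estimates in question lie in $B'$. For $s\in[t/2,t]$ with $\ell_s\le n_t$, (C1) and Lemma 3.2 then give
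$$\Phi_\theta(p_s,U_s)\le K|W_s|\,|\hat\theta_s-\theta|\le Kt^{-1/12}\le\eta/4 . \tag{5.1}$$

If $\mathcal G_t$ holds and $n_t<\ell_t\le t/2$, then the $n_t$ actions following the last replacement are tolerable. By Lemma 3.1(ii) and a union bound over the time of that replacement, this event has probability at most $Kt\gamma^{n_t}$. Together with (C2), this gives
$$\sum_t\mathcal P_\theta(\mathcal H_t^c)\le K. \tag{5.2}$$
On $\mathcal H_t$, (5.1) shows that $W_t$ is viable at $\theta$. Hence, by (2.2),
$$\mathcal P_\theta(\mathcal H_t,\ W_t=w)\le a_w. \tag{5.3}$$

(i) Fix $(w,u)$ with $\Phi:=\Phi_{w,u}(\theta)>0$ and $M_w(\theta)<\infty$. On $\mathcal H_t\cap\{W_t=w,U_t=u\}$, (C1) and Lemma 5.1 force $\Phi\le M_w(\theta)|\hat\theta_t-\theta|^2$. By (5.3) and (C3), for any $k\ge2$,
$$\sum_{t\ge t_0}\Phi\,\mathcal P_\theta(\mathcal H_t,W_t=w,U_t=u)\le\Phi\int_0^\infty\min\Big\{a_w,\ K_{(k)}\Big(\frac{M_w(\theta)}{t\,\Phi}\Big)^{k}\Big\}dt\le2K_{(k)}^{1/k}\,a_w^{1-1/k}M_w(\theta).$$
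The right side does not involve $\Phi$, so no lower bound on the positive discrepancies is needed. Summing over $(w,u)$ with $a_w>0$ and using (5.2), we obtain
$$\mathcal L(\theta)\le K+K\sum_wb_w\,\frac{M_w(\theta)}{|w|^2},\qquad b_w:=|w|^2a_w^{1-1/k}.$$
For a fixed large $k$, Lemma 5.2 gives $\sum_wb_w^{1-1/k}<\infty$. Lemmas 5.1 and 5.3 now yield the distribution bound. The remaining assertions follow from (3.1) and monotone convergence.

(ii) By (5.3) and Lemma 5.2, $E_\theta\big[|W_t|^2;\mathcal H_t\big]\le K$. The first inequality in (5.1), the Cauchy–Schwarz inequality and (C3) give
$$E_\theta\big[\Phi_\theta(p_t,U_t);\mathcal H_t\big]\le Kt^{-1/2}.$$
With (5.2), this proves $\mathcal L_n\le K\sqrt n$. Integrating the bound in (i) over $\lambda\le K\sqrt n$ proves the last claim. □

**Corollary 5.1.** *The regret is bounded at almost every parameter in each of these cases:*

*(i) the policy $\pi^a$ of [5], with either estimate of Theorem 4.1, on $(\delta,\delta')$;*

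*(ii) the policy $\pi^c$, in any model satisfying (A1)–(A3) and (I), including Example 4.1.*

**Remark 5.1:** The proof of (ii) shows that $\sum_{t\geq1}\Phi_\theta(p_t,U_t)/t<\infty$ a.s. for *every* $\theta$. Kronecker's lemma and the martingale strong law then recover the sample-path self-optimality of [5], under the present hypotheses.

## VI. Limits to the Performance of Any Policy

We return to Example 2.1 with $q$ known, and put $G_w:=F_{w,0}-F_{w,\mathsf r}$. Call $\theta_*$ a *switching point* if there are $w\in\mathcal W$ and $\kappa_0>0$ such that, for $\theta$ near $\theta_*$:

- $G_{w'}(\theta)\le-\kappa_0$ for every nonempty proper prefix $w'$ of $w$;
- $|G_w(\theta)|\ge\kappa_0|\theta-\theta_*|$, and $G_w$ has opposite signs on the two sides of $\theta_*$.

The following lemma is proved in the Appendix.

**Lemma 6.1.** *For every $q\in(\frac12,1)$ and $R>C>0$, there is a $\bar\theta\in(0,\theta_c)$ such that switching points are dense in $(0,\bar\theta)$.*

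**Theorem 6.1.** *Consider any policy for Example 2.1.*

*(i) For each open interval $J\subset(0,\bar\theta)$ there is a $\kappa>0$ such that, for all large $\lambda$ and $n$,*
$$|\{\theta\in J:\mathcal L(\theta)>\lambda\}|\ge\kappa/\lambda,\qquad\sup_J\mathcal L_n\ge\kappa\sqrt n,\qquad\int_J\mathcal L_n\,d\theta\ge\kappa\log n .$$

*(ii) If $1\le\varphi(n)=o(\sqrt n)$, then $\limsup_n\mathcal R_n(\theta)/\varphi(n)=\infty$ on a residual subset of $(0,\bar\theta)$.*

PROOF: (i) We use Le Cam's two-point method. Take a switching point $\theta_*\in J$ with word $w$, and put $\theta_\pm=\theta_*\pm\varepsilon$ for small $\varepsilon$. Let $\Phi_t^\pm$ be the discrepancy at time $t$ computed with $\theta_\pm$. Both are functions of the observed history and action. Call $t$ *costly* if $\Phi_t^++\Phi_t^-\ge\kappa_0\varepsilon$.

Work under $\theta_+$. By Lemma 3.1(ii), from any history a costly time or a replacement occurs within a bounded number of steps, with probability at least $\frac12$. After a replacement, with probability at least $(1-q)^{|w|}$, the signals follow $w$ until the policy replaces or $w$ is completed. Replacing at a proper prefix is costly, and so is either action at $w$. Thus there is an $n_1$, independent of $\varepsilon$, such that for $n\ge n_1$ the expected number of costly times before $n$ is at least $\kappa_1n$, with $\kappa_1>0$.

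By the chain rule, the relative entropy between the two laws of the first $n$ steps is at most $Kn\varepsilon^2$. By Pinsker's inequality, their total variation distance is at most $\kappa_1/2$ when $n\le\kappa_2\varepsilon^{-2}$, for a suitable $\kappa_2>0$. Truncate each $\Phi^\pm_t$ at $\kappa_0\varepsilon$, and change measure from $\theta_-$ to $\theta_+$. This gives
$$\mathcal L_n(\theta_+)+\mathcal L_n(\theta_-)\ge\tfrac12\kappa_0\kappa_1\,n\varepsilon,\qquad n_1\le n\le\kappa_2\varepsilon^{-2}. \tag{6.1}$$
Since $\mathcal L_n$ increases with $n$, the left side is at least $\kappa/\varepsilon$ whenever $n\ge\kappa_2\varepsilon^{-2}$. All three bounds follow.

(ii) Each $\mathcal R_n$ is continuous in $\theta$. The sets $\{\theta:\mathcal R_n(\theta)\le j\varphi(n)\text{ for all }n\}$, $j\in\mathbb N$, are therefore closed in $(0,\bar\theta)$. By (i) they have empty interior. □

For small failure rates in $(\delta,\delta')$, the set on which $\pi^a$ has bounded regret therefore has full measure but is meagre.

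We show next that (A3) cannot be omitted. The construction uses Rabin's device of a probabilistic automaton that reads binary expansions [12]. The final step is a mutual singularity argument familiar from sequential prediction [3].

**Theorem 6.2.** *There is a model with seven states, two operating actions and $\Theta=(\frac14,\frac34)$ that satisfies (A1) and (A2), and in which the row sums in (A3)(b) are at most $1$. In this model every policy has bounded regret for at most countably many $\theta$.*

PROOF: The states are a failed state $\dagger$, which is the initial state, and the pairs $(S,Z)\in\{*,0,1\}\times\{0,1\}$. A replacement gives $S=*$ and $Z\sim\text{Bernoulli}(\theta)$. It costs $0$ in $\dagger$ and $5$ elsewhere.

In $\dagger$, an operating action $a\in\{0,1\}$ costs $1$, keeps the state, and emits $0$. In $(S,Z)$ it costs
$$a\big(I[S=1]+\tfrac14I[S=*]-Z\big).$$
The machine then moves to $\dagger$ and emits $Z$ with probability $\frac12$. Otherwise it emits a blank and, if $S=*$, sets $S=a$ with probability $\frac12$. Only the two letters $(a,\text{blank})$ are non-regenerating, which gives the claim about row sums.

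Given the seed and the earlier history, a policy has a plan for each cycle. As long as it sees blanks, it takes actions $a_1,\dots,a_j$ and then replaces, where $0\le j\le\infty$. Put $x_i=\sum_{l\le i}a_l2^{-l}$ and $x=x_j$. Step $i\le j$ is reached with probability $2^{1-i}$. At that step $S=1$ with probability $x_{i-1}$, and $S=*$ with probability $2^{1-i}$. The expected cost of the step is thus
$$2^{1-i}a_i\big(x_{i-1}+2^{-i-1}-\theta\big)=(x_i-\theta)^2-(x_{i-1}-\theta)^2 .$$
If failures are followed at once by replacement, the mean cycle length is $3-2^{1-j}$. With $g:=-\theta^2/3$, we get
$$E_\theta\sum_{\text{cycle}}(c-g)=(x-\theta)^2+2^{-j}(5+2g). \tag{6.2}$$
Each step of operation in $\dagger$ adds $1-g\geq1$. Taking the $a_i$ to be the binary digits of $\theta$ shows that $\Gamma_\theta=g$. Never replacing has average cost $1$, so (A2) holds.

Suppose that $\mathcal L(\theta)<\infty$. Operation in $\dagger$ has discrepancy $1-g$, so every cycle has finite mean length. By (3.1) and (6.2),
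$$\sum_kE_\theta(x^{(k)}-\theta)^2<\infty,$$
where $x^{(k)}$ is the value of $x$ in cycle $k$, clipped to $[\frac14,\frac34]$. Set $x^{(k)}=\frac12$ if that cycle never begins.

Let $\xi$ consist of the seed and the lifetimes of all the machines. Its law does not depend on $\theta$, and $x^{(k)}$ is a function of $\xi,Z_1,\dots,Z_{k-1}$. Define a single law $\mathcal Q$ under which $\xi$ keeps its distribution and $Z_k$ is conditionally Bernoulli$(x^{(k)})$. The relative entropy of the $\mathcal P_\theta$-law of $(\xi,Z_1,Z_2,\dots)$ with respect to $\mathcal Q$ is at most $\frac{16}3\sum_kE_\theta(x^{(k)}-\theta)^2<\infty$. That law is therefore absolutely continuous with respect to $\mathcal Q$, and
$$\mathcal Q\Big\{\frac1k\sum_{i\le k}Z_i\to\theta\Big\}>0 .$$
These events are disjoint for distinct $\theta$, so only countably many $\theta$ qualify. □

## Appendix

**Proof of Lemma 3.1:** By conditioning on the seed, we may assume that the policy is deterministic. Let $\bar c=\max|c|$, so that $|\Gamma_\theta|\le\bar c$. If $\sigma$ is a bounded stopping time before which no replacement occurs, then
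$$E_\theta\sum_{t<\sigma}(c-\Gamma_\theta)\ge\eta E_\theta\sigma-2N\bar c. \tag{A.1}$$
To see this, use action $0$ from time $\sigma$ on. Apply (A2) conditionally to each block $[jN,(j+1)N)$ with $jN\le\sigma$. Then delete the terms with $t\ge\sigma$, of which there are at most $N$.

(i) Immediate replacement gives $h_\theta\le2\bar c$, and (A.1) gives $h_\theta\ge-K$. By the definition of $\Gamma_\theta$, we have $h_\theta(\nu_\theta)\ge0$. Moreover, for $0<\varepsilon<\eta/2$ some policy in $\Sigma$ started from $\nu_\theta$ has
$$E\sum_{t\le\tau}(c-\Gamma_\theta)\le\varepsilon E(\tau+1).$$
For this policy (A.1) forces $E\tau\le K$, so $h_\theta(\nu_\theta)\le K\varepsilon$. Hence $h_\theta(\nu_\theta)=0$. Conditioning on the first step now gives the optimality equation, and with it (3.1).

(ii) Let $\sigma$ be the first time at which the action is not tolerable. Applying (A.1) and (3.1) to $\sigma\wedge n$ gives
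$$\eta E(\sigma\wedge n)\le\tfrac\eta2E(\sigma\wedge n)+K .$$
Thus $E\sigma\le K$ for every policy and initial law. Markov's inequality, applied conditionally on successive blocks of time, gives the geometric tail.

(iii) Let $(\Gamma',h')$ be another such solution. Then (3.1) holds for it, so $\Gamma'$ is the optimal average cost and $\Gamma'=\Gamma_\theta$. The proof of (ii) also applies to $h'$. Taking $\sigma=\tau+1$ in (3.1) gives $h'\le h_\theta$. Following minimizers for $h'$, with a forced replacement at time $n$, gives $h_\theta\le h'+O(\gamma_1^n)$ for some $\gamma_1<1$. □

**Proof of Lemma 3.2:** Fix $\theta,w,u$. Consider the policy that takes $u$ first and afterwards takes minimizing actions for the parameter $\theta$ and the prior $p_\theta(w)$. Regard it as a fixed function of the signals. Run it under $\theta'$ from $p_{\theta'}(w)$, and put
$$A(\theta'):=E_{\theta'}\sum_{t\le\tau}c(X_t,U_t),\qquad D(\theta'):=E_{\theta'}(\tau+1).$$
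Both are series, with bounded coefficients, in the functions $\mathcal P_{\theta'}\{\tau\ge t,X_t=i,U_t=v\}$. These functions satisfy (2.3) with $n=t+|w|$. At $\theta'=\theta$ they are at most $K\gamma^t$, by Lemma 3.1(ii). Hence they are at most $K\gamma^{t/2}$ when $|\theta'-\theta|\le\kappa/|w|$.

On that neighborhood $A$ and $D$ are therefore $C^2$. Their values, gradients and Hessians are bounded by $K$, $K|w|$ and $K|w|^2$, respectively. Using (3.1) with $\sigma=(\tau+1)\wedge n$ and letting $n\to\infty$, we get
$$F_{w,u}(\theta')\le A(\theta')-\Gamma_{\theta'}D(\theta'),\qquad\text{with equality at }\theta'=\theta. \tag{A.2}$$

First take $w=\mathsf r$ and let $u$ be a minimizer at $\theta$. Denote the resulting functions by $A_0,D_0$. The left side of (A.2) is nonnegative and vanishes at $\theta$, so
$$\Gamma_{\theta'}\le A_0(\theta')/D_0(\theta'),\qquad\text{with equality at }\theta'=\theta. \tag{A.3}$$
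Since $D_0\ge1$, this gives $\Gamma_{\theta'}-\Gamma_\theta\le K|\theta'-\theta|$ for nearby points. Exchanging the two points shows that $\Gamma$ is Lipschitz. The same argument applied to (A.2) gives the Lipschitz bound for $F_{w,u}$, and hence for $\Phi_{w,u}$.

Finally, take $K_1$ at least the uniform bound on $D$. By (A.2) and (A.3),
$$F_{w,u}+K_1\Gamma\le A+(K_1-D)A_0/D_0$$
near $\theta$, with equality at $\theta$. The right side has Hessian at most $K|w|^2$. So, for large $K_2$, the continuous function $f_{w,u}$ is locally touched from above by an affine function at every point. It is therefore concave. The same reasoning applies to $\Gamma_\theta-K_2|\theta|^2$, by (A.3). □

**Proof of Theorem 4.1:** Within a cycle, the filter of $\pi^a$ starts at $\rho=0$ and is run with a single value of the estimate. The threshold rule minimizes the optimality equation for that value. By Lemma 3.1(iii), this gives (C1).

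By [5, Theorem 4.1], the thresholds for estimates in $[\delta,\delta']$ lie in $(0,\alpha^*]$ for some $\alpha^*<1$. A signal $1$ takes the estimated odds of failure from $z$ to at least $L(z+\delta)$. Hence a run of $n_1$ such signals forces a replacement, for some fixed $n_1$. Every window of $n_1+1$ steps thus contains a replacement with conditional probability at least $(1-q)^{n_1}$. This proves (C2). It also shows that the number $N_t$ of samples available at time $t$ satisfies $\mathcal P_\theta\{N_t<\kappa t\}\le Ke^{-\kappa t}$.

Put $S_j=(j+j_0)(\bar\theta_j-\theta)$ for (4.1), and $S_j=\sum_{i\le j}(Z_i-\theta)$ for the sample mean. In both cases $|S_j|\le|S_{j-1}+Z_j-\theta|$. By Hoeffding's lemma, $\cosh(S_j/\sqrt t)\,e^{-Kj/t}$ is a supermartingale in $j$. The maximal inequality gives
$$\mathcal P_\theta\Big\{\max_{j\le t}|S_j|>x\sqrt t\Big\}\le Ke^{-x}.$$
The estimates are bounded, and on $\{N_t\ge\kappa t\}$ we have $|\hat\theta_t-\theta|\le K\max_{j\le t}|S_j|/t$. This proves (C3). □

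**Proof of Theorem 4.2:** Conditions (C1) and (C2) hold by construction. By (I), the blocks of signals are i.i.d. with law $\mu(\theta)$, and the error after $j$ blocks is at most $K(|\hat\mu_j-\mu(\theta)|+1/j)$.

Let $N_t$ be the number of blocks completed by time $t$. The cap on the age ensures that $N_t\ge\kappa t^{3/4}$ for large $t$. With $\mathcal G_t$ as in Section V, Hoeffding's inequality and a union bound give $\mathcal P_\theta(\mathcal G_t^c)\le Kt\exp(-\kappa t^{1/12})$. On $\mathcal G_t$, for large $t$, every action in $[t/2,t]$ other than a replacement is tolerable, by Lemma 3.2 and the cap.

Split $[t/2,t]$ into windows of a large fixed length. By Lemma 3.1(ii), each window contains an action that is not tolerable with conditional probability at least $\frac12$. So there are at least $\kappa t$ such actions, except with probability $Ke^{-\kappa t}$. On $\mathcal G_t$ they are all replacements. Hence $\mathcal P_\theta\{N_t<\kappa t\}$ decays faster than any power of $t$. The maximal inequality of the preceding proof, applied to the coordinates of $j(\hat\mu_j-\mu(\theta))$, gives (C3). □

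**Proof of Lemma 6.1:** *The threshold.* We use the Shiryaev–Roberts statistic $s:=\rho/(\theta(1-\rho))$. It equals $0$ after a replacement, and a signal $y$ maps it to $\beta_y(\theta)(1+s)$, where
$$\beta_0(\theta)=\frac1{L(1-\theta)},\qquad\beta_1(\theta)=\frac L{1-\theta}.$$
Let $E^0$ and $E^1$ refer to a good and a failed initial state. The gap $G:=F_\theta(\rho,0)-F_\theta(\rho,\mathsf r)$ is the infimum of $E\sum_{t<\tau}(CX_t-\Gamma_\theta)$ over bounded stopping times $\tau\ge1$. Thus
$$\frac G{1-\rho}=\inf_\tau\,(E^1\tau)\big[(C-\Gamma_\theta)\theta s-\zeta_\tau(\theta)\big],\qquad\zeta_\tau(\theta):=\frac{E^0\sum_{t<\tau}(\Gamma_\theta-CX_t)}{E^1\tau}.$$
Put $\zeta:=\sup_\tau\zeta_\tau$, which lies in $[\Gamma_\theta,\Gamma_\theta/\theta]$, and put $s^*(\theta):=\zeta(\theta)/(\theta(C-\Gamma_\theta))$. Since $E^1\tau\ge1$, the gap has the sign of $s-s^*$, and
$$|G|\ge(1-\rho)(C-\Gamma_\theta)\,\theta\,|s-s^*(\theta)|. \tag{A.4}$$

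The gap is concave in $\rho$, so it vanishes at the threshold. By (2.1), the threshold value of $\rho$ is locally bounded away from $0$ and $1$. Consider the policy that starts there, operates once, and then takes minimizing actions. Its replacement time has geometric tails under both $E^0$ and $E^1$, and it attains $\zeta(\theta)$.

Keeping this policy fixed while the parameter varies gives an inequality of the form (A.2) for $-\zeta$. As in Lemma 3.2, $\zeta$ and $\Gamma$ are then locally differences of concave functions. Consequently $s^*$ is strictly differentiable at all but countably many $\theta_1$. This means that its difference quotients converge as both endpoints tend to $\theta_1$.

Moreover, $s^*(\theta)\to\infty$ as $\theta\to0$. Indeed, $\Gamma_\theta\le(R+C\theta n^2)/(n+1)$ for all $n$, so $\Gamma_\theta\to0$. If $s^*$ stayed bounded along a sequence, a run of signals $1$ of bounded length would force an optimal replacement. The optimal mean cycle length would then be bounded, and $\Gamma_\theta$ would stay away from $0$.

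*Words that approach the threshold.* Take $\bar\theta$ so small that $L^{-1}\le\beta_0\le L^{-1/2}$ and $L\le\beta_1\le2L$ on $(0,\bar\theta)$. Put $S_0:=4L\max\{1,(\sqrt L-1)^{-1}\}$. Let $\theta_1<\bar\theta$ be a point of strict differentiability, and put $x_0:=s^*(\theta_1)$. By decreasing $\bar\theta$, we may assume that $x_0$ is as large as needed, in terms of $L$ alone.

For a level $S\in[S_0,x_0/L^2]$, define recursively
$$y_j:=I[x_{j-1}\ge S],\qquad x_j:=x_{j-1}/\beta_{y_j}(\theta_1)-1 .$$
Induction gives
$$S/(4L)\le x_j\le\max\{x_0L^{-j},LS\}. \tag{A.5}$$
In particular, $x_j\le x_0/L$ for $j\ge1$.

Let $J_j$ be a random positive integer with hazard rates $\mathcal P\{J_j=k\mid J_j\ge k\}=1/(1+x_{j+k})$. Since $\beta_{y_i}(\theta_1)=x_{i-1}/(1+x_i)$,
$$\tilde x_j(\theta):=\sum_{k\ge1}\prod_{i=j+1}^{j+k}\beta_{y_i}(\theta)=x_j\,E\Big(\frac{1-\theta_1}{1-\theta}\Big)^{J_j}.$$
The hazard rates are at least $1/(1+x_0)$. So these series and their derivatives converge geometrically near $\theta_1$, uniformly in $j$. Also
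$$\tilde x_0'(\theta_1)=x_0\,EJ_0/(1-\theta_1).$$

By (A.5), the level $S=x_0/L^2$ gives $EJ_0\ge x_0/(4L^3)$. The level $S=S_0$ gives $EJ_0\le\log_Lx_0+2+LS_0$. For large $x_0$ the two values differ. We may therefore choose $S$ so that $\tilde x_0'(\theta_1)\ne(s^*)'(\theta_1)$.

Let $w_n$ be a replacement followed by operation with the signals $y_n,y_{n-1},\dots,y_1$, in this order. Its statistic $s_{w_n}(\theta)$ is the $n$th partial sum of $\tilde x_0(\theta)$, so it converges to $\tilde x_0$ in $C^1$ near $\theta_1$. Fix any sufficiently small interval about $\theta_1$. For large $n$, the function $s_{w_n}-s^*$ has a zero inside this interval. Its difference quotients there have one sign and are bounded away from $0$.

The statistic of each proper prefix of $w_n$ is at most $\tilde x_j(\theta)$ for some $j\ge1$. On the interval it therefore stays below $s^*(\theta)$ by a fixed amount. By (A.4), the zero is a switching point. The admissible points $\theta_1$ are dense in $(0,\bar\theta)$, which proves the lemma. □
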